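\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb,bm}

\begin{document}

\title{The Critical Curve of the Loop Calculus on Graphs without Short Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The loop series of Chertkov and Chernyak corrects Belief Propagation (BP) by one term per generalized loop. Suppose that the term of each connected loop with $e$ edges and $v$ nodes is at most $\lambda^e\nu^{e-v}$ in absolute value. For every maximum degree $\Delta\ge3$ we find the exact curve $\lambda_\Delta(\nu)$ up to which this controls the series on graphs of sufficiently large girth. Below the curve the BP error per node is exponentially small in the girth, and the partition function can be approximated from the BP solution in polynomial time. Above it there are positive models for which that solution is wrong by an exponential factor, and approximation within an exponential factor is NP-hard. For $\Delta=3$, with normalized two- and three-spin BP correlations bounded by $w_2$ and $w_3$, the curve is $w_3^2=(1-2w_2)(1+w_2)^2$.
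\end{abstract}

\maketitle

Belief Propagation (BP), or the Bethe--Peierls approximation, solves a discrete statistical model exactly on a tree. In coding and inference it is mostly used on large graphs that resemble a tree only locally \cite{Gal,YFW}. Chertkov and Chernyak \cite{CC} expressed the resulting error as a finite sum over generalized loops $C$, with terms $\varepsilon(C)$ computed from the BP solution. They proposed $\varepsilon$ as the small parameter of the theory, and named models without short loops as its main application. They also expected the important loops to consist mostly of nodes of degree two.

Truncations of the series are now used for graphical models \cite{GMK} and tensor networks \cite{Eve}. The logarithm of the series is known to have a convergent expansion when $\varepsilon(C)$ decays at a sufficiently fast exponential rate \cite{MZ,MSTA}. This leaves three questions. Which rate is really needed? Is it the rate $1/(\Delta-1)$ per edge suggested by counting unbranched loops at degree $\Delta$? Could a better resummation, or another algorithm, work with slower decay? This letter answers them for graphs of large girth, at every fixed degree and for every weight assigned to branching.

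We first fix notation and state the result. The derivation has four steps. We locate a second BP solution of the model with the largest permitted loop terms. We compare this model, node by node, with an Ising ferromagnet. We convert the resulting free energy bound into a bound on connected loops through one node. Finally, we use the coexistence of two phases to encode an NP-hard problem. Earlier work and the origin of the methods are discussed at the end.

{\bf Vertex model and loop terms.} Let $\Gamma$ be a simple graph with $n$ nodes, maximum degree at most $\Delta$, and girth (shortest cycle length) $g$. Each edge carries a spin $\sigma_e=\pm1$, and
$Z=\sum_{\bm\sigma}\prod_af_a({\bm\sigma}_a)$, where $f_a\ge0$ depends on the spins at node $a$. Consider a BP solution with beliefs $b_a,b_e$, magnetizations $|m_e|<1$ and partition function $Z_0$. For a set $S$ of edges at $a$ put
\[
\chi_e=\frac{\sigma_e-m_e}{\sqrt{1-m_e^2}},\qquad
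w_a(S)=\sum_{{\bm\sigma}_a}b_a({\bm\sigma}_a)\prod_{e\in S}\chi_e .
\]
Then $w_a(\emptyset)=1$ and $w_a(\{e\})=0$. A generalized loop, or simply a loop, is an edge set $C$ with no node of degree one. It has $e(C)$ edges, touches $v(C)\le e(C)$ nodes, and has the edges $C_a$ at $a$. The formula of \cite{CC} is
\begin{equation}
Z=Z_0\sum_C\varepsilon(C),\qquad \varepsilon(C)=\prod_aw_a(C_a),
\label{series}
\end{equation}
with the empty loop included. The term of a loop is the product of the terms of its connected components.

Our examples use the converse. Choose distributions $b_e$ and numbers $w_a(S)$ with $w_a(\emptyset)=1$, $w_a(\{e\})=0$ and
\begin{equation}
\sum_Sw_a(S)\prod_{e\in S}\chi_e>0\quad\text{for all }{\bm\sigma}_a .
\label{pos}
\end{equation}
Assign each edge to one of its ends. Let $f_a$ be the sum in (\ref{pos}) times the product of $b_e$ over the edges assigned to $a$. Sending the message $b_e$ from the assigned end, and $1$ from the other end, solves the BP equations. This solution has $Z_0=1$ and the prescribed $w_a$.

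{\bf The critical curve.} For $\lambda,\nu>0$ let $\tau=\sqrt{\lambda\nu}$ and
\begin{gather*}
A_0=1,\qquad A_1=0,\qquad A_k=\lambda\tau^{k-2}\quad(k\ge2),\\
\omega(C)=\prod_aA_{|C_a|}=\lambda^{e(C)}\nu^{e(C)-v(C)} .
\end{gather*}
Thus $\lambda$ weights length and $\nu$ weights branching. Put
\begin{align*}
D_j(x)&=\sum_k\binom jkA_kx^k\\
&=1+\nu^{-1}\left[(1+\tau x)^j-1-j\tau x\right].
\end{align*}
Define $\lambda_\Delta(\nu)$ as the largest $\lambda$ for which
\begin{equation}
D_\Delta(x)\le(1+x^2)^{\Delta/2}\quad\text{for all }x\ge0 .
\label{curve}
\end{equation}
The left side increases with $\lambda$, and the inequality holds for small $\lambda$. At $\lambda=1/(\Delta-1)$ it fails near $x=0$, because of the $x^3$ term. Hence $0<\lambda_\Delta(\nu)<1/(\Delta-1)$.

{\it Theorem.} Fix $\Delta\ge3$ and $\lambda,\nu>0$. All graphs have maximum degree at most $\Delta$.

(i) Let $\lambda<\lambda_\Delta(\nu)$. There are $g_0,c>0$ with the following property. If $g\ge g_0$ and a BP solution has $|\varepsilon(C)|\le\omega(C)$ for all connected loops, then
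\[
|\ln(Z/Z_0)|\le ne^{-cg}.
\]
Given that solution, $\ln(Z/Z_0)$ can be computed within $\delta$ in a number of operations polynomial in $n/\delta$.

(ii) Let $\lambda>\lambda_\Delta(\nu)$. There are $g_0,c>0$ such that every $\Delta$-regular graph with $g\ge g_0$ carries a model with positive factors and a BP solution satisfying
\begin{equation}
|w_a(S)|\le A_{|S|}\quad\text{for all }a,S,
\label{local}
\end{equation}
for which $Z\ge e^{cn}Z_0$.

(iii) Let $\lambda>\lambda_\Delta(\nu)$. For every $g_0$ there is $c>0$ such that approximating $Z$ within a factor $e^{cn}$ is NP-hard for models with positive rational factors and $g\ge g_0$, even when a BP solution satisfying (\ref{local}) is supplied.

For $\nu=1$ the examples in (ii) and (iii) can be taken with all $m_e=0$.

Condition (\ref{local}) implies $|\varepsilon(C)|\le\omega(C)$. The same curve is therefore critical for the hypothesis on whole loops and for the hypothesis on single nodes.

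For $\Delta=3$ the two parameters cover all positive bounds $w_2,w_3$ on the normalized two- and three-spin correlations: take $\lambda=w_2$ and $\lambda\tau=w_3$. As shown below, case (i) is then
\begin{equation}
w_3^2<(1-2w_2)(1+w_2)^2 ,
\label{cubic}
\end{equation}
and the reverse strict inequality gives (ii) and (iii). For $\Delta=4$, Eq.~(\ref{curve}) reduces to a quadratic inequality, and the curve is $\nu\lambda^2(1-\lambda)=1-3\lambda$. In particular $\lambda_3(1)\approx0.4753$ and $\lambda_4(1)\approx0.3111$.

{\bf A second BP solution.} Lowering $\lambda$ only strengthens (ii) and (iii), so we assume $\lambda<1/(\Delta-1)$ from now on.

A sequence $B_0,\dots,B_\Delta$ defines a symmetric multilinear form $B$ on $\mathbb R^2$. Its value on the vectors $(1,x_i)$ is
\[
B(x_1,\dots,x_\Delta)=\sum_SB_{|S|}\prod_{i\in S}x_i .
\]
Place $B$ at every node, fill unused slots with ${\bf p}=(1,0)$, and contract along the edges with the Euclidean scalar product. Call the result $\Xi_B(\Gamma)$. Then $\Xi_A(\Gamma)=\sum_C\omega(C)$.

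Contracting $B$ with $\Delta-1$ vectors $(1,x_i)$ gives a multiple of $(1,\Phi_B)$, where $\Phi_B(x_1,\dots,x_{\Delta-1})$ is the BP update. It is fractional-linear in each variable. On a box where its denominator is positive, its extrema are thus attained at corners. If $j$ arguments equal $x$ and the rest vanish, then $\Phi_A=N_j/D_j$, where
\begin{equation}
N_j=\frac\lambda\tau\left[(1+\tau x)^j-1\right],\qquad D_{j+1}=D_j+xN_j .
\label{rec}
\end{equation}

Let $M(x)=D_\Delta(x)(1+x^2)^{-\Delta/2}$. Since $D_\Delta'=\Delta N_{\Delta-1}$, the derivative $M'$ has the sign of $P=N_{\Delta-1}-xD_{\Delta-1}$. In the variable $z=1+\tau x$,
\[
\nu\tau P=-z^\Delta+(1+\lambda\nu)z^{\Delta-1}+(\Delta-1)z^2+c_1z+c_0
\]
for some constants $c_0,c_1$. By Descartes' rule there are at most three positive roots $z$, and one of them is $z=1$. So $P$ has at most two zeros with $x>0$. It is negative for small and for large $x>0$, locally uniformly in $\lambda$.

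If $\lambda>\lambda_\Delta$, then $M$ exceeds $M(0)=1$ somewhere. Hence $P$ has two positive zeros, and the larger one, $x_*$, maximizes $M$. As $\lambda\downarrow\lambda_\Delta$ these maximizers stay in a compact subset of $(0,\infty)$. A limit point has $M=1$, and it is again the larger zero, because $M$ initially decreases. Thus for $\lambda\ge\lambda_\Delta$,
\begin{equation}
P(x_*)=0,\quad P<0\text{ on }(x_*,\infty),\quad M(x_*)\ge1,
\label{star}
\end{equation}
and $M(x_*)=1$ exactly when $\lambda=\lambda_\Delta$. By (\ref{rec}), $D_\Delta(x_*)=(1+x_*^2)D_{\Delta-1}(x_*)$.

For $\Delta=3$ and $\lambda=\lambda_3$ this gives $1+\lambda x_*^2=\sqrt{1+x_*^2}$, so $\lambda^2x_*^2=1-2\lambda$. Then $P(x_*)=0$ gives $\tau=(1+\lambda)x_*$. Hence $\nu=(1-2\lambda)(1+\lambda)^2/\lambda^3$ on the curve. The right side decreases on $(0,1/2]$, which yields (\ref{cubic}).

We also need that, for $X\ge x_*$ and $0\le j\le\Delta-1$,
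\begin{equation}
N_j(X)\le XD_j(X),\quad\text{strictly if }X>x_* .
\label{corner}
\end{equation}
The sequence $E_j=(1+\tau X)^j-1-j\tau X$ is nonnegative and convex, and
\[
XD_j-N_j=X(1-\lambda j)+(X/\nu-\lambda/\tau)E_j .
\]
If the coefficient of $E_j$ is nonnegative, this is positive. Otherwise it is concave in $j$, with end values $X$ and $-P(X)$. This proves (\ref{corner}).

Finally, let $\kappa=(1+x_*^2)^{-1/2}$ and let ${\bf q}=\kappa(1,x_*)$, a unit vector. The value of $A$ on $j$ copies of ${\bf q}$ and $\Delta-j$ copies of ${\bf p}$ is $F(j)=\kappa^jD_j(x_*)$.

{\bf Comparison with an Ising model.} Call a form $B$ {\it confining} if it is a positive multiple of ${\bf q}^{\otimes\Delta}$, or if it has the following two properties. First, $B_0=1$, $B_1=0$, $B_k>0$ for $k\ge2$, and $(\Delta-1)B_2<1$. Second, $\Phi_B<X$ on $[0,X]^{\Delta-1}$ for every $X>x_*$. By (\ref{corner}), $A$ is confining.

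For small $\eta>0$, a confining form has positive entries in the orthogonal basis
\begin{equation}
{\bf u}=(1,-\eta),\qquad {\bf v}=(\eta,1).
\label{basis}
\end{equation}
This is clear for ${\bf q}^{\otimes\Delta}$. In the other case, the entry with one ${\bf v}$ is $\eta[1-(\Delta-1)B_2]+O(\eta^2)$, and the entry with $k\ne1$ of them is $B_k+O(\eta)$.

{\it Lemma 1.} Let $B,B'$ be confining, with $B\le B'$ on $[0,x_*]^\Delta$. For every $\delta>0$, all $\Delta$-regular graphs of sufficiently large girth satisfy $\Xi_B\le e^{\delta n}\Xi_{B'}$.

{\it Proof.} Take $\eta<1/x_*$ small. The vectors $(1,x)$ with $x\in I_0=[-\eta,1/\eta]$ lie in the cone spanned by ${\bf u},{\bf v}$. Both forms are therefore positive on $I_0^\Delta$, and both updates map $I_0^{\Delta-1}$ into $I_0$. Let $I_{r+1}$ be the smallest interval containing $[0,x_*]$ and the images of $I_r^{\Delta-1}$ under both updates. These intervals decrease to an interval $[-\alpha,X]$, which by continuity is fixed by the same operation.

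Suppose $\alpha>0$. The update of ${\bf q}^{\otimes\Delta}$ is the constant $x_*$. For a form of the other kind, consider the corners of $[-\alpha,1/\eta]^{\Delta-1}$. If all coordinates equal $-\alpha$, the update is $-(\Delta-1)B_2\alpha+O(\alpha^2)>-\alpha$. If $j\ge1$ coordinates equal $1/\eta$, its numerator is $\eta^{-j}[B_{j+1}+O(\eta)]>0$. So the endpoint $-\alpha$ is not reproduced, a contradiction. Hence $\alpha=0$, and confinement gives $X=x_*$. We can thus fix $r$ with $B\le e^\delta B'$ on $I_r^\Delta$.

Let $g>2r+1$ and let every node carry $B$ or $B'$. The nodes within distance $r$ of a node $a$ induce a tree. Expand all other edges in the normalized basis (\ref{basis}). In each term the nodes outside the tree give a positive number. The $\Delta$ branches at $a$ give positive multiples of vectors $(1,x_i)$ with $x_i\in I_r$. So the contraction with $B$ at $a$ is at most $e^\delta$ times the contraction with $B'$ at $a$. Now replace the $n$ forms one at a time. $\square$

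{\it Proof of (ii).} Equations (\ref{rec}) and (\ref{corner}) give $F(j+1)\le F(j)/\kappa$, so $F(j)\ge\kappa^{\Delta-j}M(x_*)$. This says that $A\ge M(x_*){\bf q}^{\otimes\Delta}$ at the corners of $[0,x_*]^\Delta$. Both sides are affine in each variable, so the inequality holds on the whole box. The smaller form contracts to $M(x_*)^n$. Lemma 1 now gives
\begin{equation}
\Xi_A(\Gamma)\ge e^{c_*n},\qquad c_*=\tfrac12\ln M(x_*)>0,
\label{lower}
\end{equation}
for $\lambda>\lambda_\Delta$ and all $\Delta$-regular $\Gamma$ of large girth.

Choose $b_e$ so that $\chi_e$ takes the values $-\eta$ and $1/\eta$, and put $w_a(S)=A_{|S|}$. Then (\ref{pos}) holds and $Z/Z_0=\Xi_A$.

If $\nu=1$ we may take $\chi_e=\sigma_e$ instead. The sum in (\ref{pos}) is then $\prod_e(1+\tau\sigma_e)-\tau d$ with $d=\sum_e\sigma_e$, and only $d\ge1$ needs checking. Since $\tau^2<1/(\Delta-1)\le1/2$, the product is at least $\frac12(1+\tau)^d\ge\frac e2d\ln(1+\tau)>\tau d$. $\square$

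The next lemma is the matching upper bound.

{\it Lemma 2.} Let $\lambda=\lambda_\Delta(\nu)$ and $\delta>0$. Every graph of maximum degree at most $\Delta$ and sufficiently large girth has $\Xi_A\le e^{\delta n}$.

{\it Proof.} By the intermediate value theorem there is $h>0$ such that
\[
G(j)=\frac{\cosh[h(j-\Delta/2)]}{\cosh(h\Delta/2)}
\]
has $G(1)=\kappa$. The addition formula for $\cosh$ gives $e^{-h}<\kappa<1/\cosh h$. Define
\begin{gather*}
T=\pi_+(1,t_+)^{\otimes\Delta}+\pi_-(1,t_-)^{\otimes\Delta},\\
t_\pm=\frac{e^{\pm h}-\kappa}{\sqrt{1-\kappa^2}},\qquad
\pi_\pm=\frac{e^{\mp h\Delta/2}}{2\cosh(h\Delta/2)} .
\end{gather*}
Its value on $j$ copies of ${\bf q}$ and $\Delta-j$ copies of ${\bf p}$ is $G(j)$.

We first show that $A\le T$ on $[0,x_*]^\Delta$. As a function of real $j$, the difference $G-F$ is a linear combination of
\[
e^{hj},\quad e^{-hj},\quad[\kappa(1+\tau x_*)]^j,\quad\kappa^j,\quad j\kappa^j .
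\]
It is positive as $j\to-\infty$, because $e^{-h}<\kappa$. By repeated use of Rolle's theorem, a nonzero combination of this kind has at most four real zeros, counted with multiplicity. But $F$ and $G$ both equal $1$ at $j=0,\Delta$, and both equal $\kappa$ at $j=1,\Delta-1$. These four zeros are therefore simple and there are no others. So $G>F$ for $1<j<\Delta-1$. This proves $A\le T$ at the corners, and hence on the box.

Next, expanding $T$ at each node shows that $\Xi_T$ is a constant times an Ising partition function. Its edge weights $K_{ss'}=e^{-h(s+s')/2}(1+t_st_{s'})$, $s,s'=\pm1$, are
\[
K_{\pm\pm}=\frac{2(\cosh h-\kappa)}{1-\kappa^2}
>K_{\pm\mp}=\frac{2(1-\kappa\cosh h)}{1-\kappa^2}>0 .
\]
This is a ferromagnet in zero field, with $e^{2\beta}=K_{++}/K_{+-}$.

We check that $T$ is confining. The values $G(0),G(1)$ give $T_0=1$ and $T_1=0$. Since $\pi_+<\pi_-$, we get $t_+>-t_->0$ and $T_k>0$ for $k\ge2$. Where $1+t_\pm x>0$, introduce the field
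\[
\xi=\frac12\ln\frac{1+t_+x}{1+t_-x}-\frac h2 .
\]
It increases with $x$ and sends $0,x_*$ to $-h/2,h/2$. The update becomes $\operatorname{artanh}(\tanh\beta\,\tanh\sum_i\xi_i)$, which increases in each $\xi_i$. On equal arguments it is an odd function $\psi(\xi)$, strictly concave for $\xi>0$. It fixes $-h/2$ because $T_1=0$, and so it also fixes $h/2$. Consequently $(\Delta-1)T_2=\psi'(-h/2)<1$, and $\psi(\xi)<\xi$ for $\xi>h/2$. This gives confinement when $1+t_-X>0$.

Otherwise $y=(1+t_-X)/(1+t_+X)$ lies in $(-1,0]$. At a corner with $j$ coordinates equal to $X$,
\[
\Phi_T=\frac{\pi_+t_+(1-y^j)}{\pi_++\pi_-y^j} .
\]
The denominator is positive, and the expression decreases with $y^j$. It is thus largest at $j=1$, where it equals $T_2X<X$.

Dembo and Montanari \cite[Theorem 2.4]{DM} proved that along $\Delta$-regular graphs with $g\to\infty$, the free energy per node of a ferromagnetic Ising model tends to its Bethe value. In zero field this value is taken at the largest BP fixed point. Here that fixed point is ${\bf q}$, so
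\[
n^{-1}\ln\Xi_T\to\ln G(\Delta)-\tfrac\Delta2\ln({\bf q}\cdot{\bf q})=0 .
\]
Lemma 1 now gives the claim for regular graphs.

Suppose that $\Gamma$ has $d>0$ unused slots. Take a $d$-regular bipartite graph of large girth, and color its edges properly with the slots. Put a copy of $\Gamma$ at each of its nodes, and join equal slots along the edges of their color. The result is $\Delta$-regular and has large girth. Adding edges can only increase $\Xi_A$, so the bound passes to $\Gamma$. $\square$

{\bf Connected loops.} Lemma 2 does not directly bound the loops with $k$ edges through one node, since together they may cover exponentially many nodes. We sort them into classes, each confined to $O(k)$ nodes.

{\it Lemma 3.} Let $\lambda=\lambda_\Delta(\nu)$ and $\gamma>0$. If $g$ is sufficiently large, then for every node $o$ and every $k$, the connected loops through $o$ with $k$ edges have total weight $\sum\omega(C)\le e^{\gamma k}$.

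{\it Proof.} Take an integer $\ell\ge2$, put $R=\ell\Delta^{4\ell+1}$, and let $g>3R$. Given $C$, grow a tree from $Y_0=\{o\}$, with distances measured in $C$. While some node is at distance $R$ from $Y_{i-1}$, add a shortest path $Q_i$ from $Y_{i-1}$ to it. The process makes between $1$ and $k/R$ steps. It ends with a tree $Y$ that is within distance $R$ of every node of $C$. Let $C'$ be the set of remaining edges of $C$.

Call a node of $Y$ ordinary if it is not $o$ and has degree two in both $Y$ and $C$. Let $U$ be the set of the other nodes of $Y$. We claim that
\begin{equation}
|U|\le2k/\ell .
\label{few}
\end{equation}
Each $u\in U$ starts some $Q_i$ or meets $C'$.

Suppose that a path in $C'$ of length at most $2\ell$ joins $u$ to another node $u'$ of $Y$. The two nodes were added at different steps, since otherwise there would be a cycle of length at most $R+2\ell$. The later one, added at step $i$, is within $2\ell$ of $Y_{i-1}$. As $Q_i$ is a shortest path, that node is within $2\ell$ of the start of $Q_i$, and so $u$ is within $4\ell$ of it. At most $(k/R)\Delta^{4\ell+1}=k/\ell$ nodes lie this close to a start.

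From each remaining $u\in U$, walk $\ell$ steps in $C'$ without backtracking. The walk does not meet $Y$ again. It can always continue, since nodes of $C$ outside $Y$ have degree at least two in $C'$. The paths obtained from different $u$ are disjoint, as otherwise the previous case would apply. There are thus at most $k/\ell$ of them, and (\ref{few}) follows.

Now fix $(Y,U)$. Then $C'$ lies in the subgraph $H$ of $\Gamma$ induced by the nodes within distance $R$ of $Y$, which has at most $k\Delta^{R+1}$ nodes. Ordinary nodes contribute $\lambda$ each to $\omega(C)$ and do not meet $C'$. Nodes of $U$ contribute at most a constant each. The contribution of the other nodes, summed over $C'$, is at most
\begin{equation}
\sum_{C'\subseteq E(H)}\ \prod_{a\notin U}A_{|C'_a|}\le K^{|U|}\,\Xi_A(H).
\label{defect}
\end{equation}
To see this, note that the left side is the contraction with an all-ones form at each node of $U$. In the basis (\ref{basis}), the entries of $A$ are positive, also after unused slots are filled with ${\bf p}$. They therefore dominate the absolute entries of the all-ones form up to a factor $K$, which depends only on $\Delta$ and $\nu$.

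To specify $(Y,U)$, list the nodes of $Y$ in breadth-first order. Record for each node whether it is in $U$, and which children it has. There are at most $k$ choices for the length of the list, and by (\ref{few}) at most $(e\ell/2)^{2k/\ell}$ for the positions of $U$. A node of $U$ has at most $2^\Delta$ choices of children. An ordinary node has at most $\Delta-1$, which its weight $\lambda<1/(\Delta-1)$ absorbs. Applying Lemma 2 to $H$, we get
\[
\sum\omega(C)\le k\,(K'\ell)^{2k/\ell}\exp(\delta k\Delta^{R+1}),
\]
where $K'$ depends only on $\Delta$ and $\nu$. Choose $\ell$ large, then $\delta$ small, then $g$ large. The sum is empty unless $k\ge g$, so the lemma follows. $\square$

{\it Proof of (i).} We use the theorem of Koteck\'y and Preiss \cite{KP} in the following form. Suppose that for every node $o$,
\[
\sum_{C\ni o\ \mathrm{connected}}|\varepsilon(C)|\,e^{\theta v(C)+\gamma e(C)}\le\theta .
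\]
Then $\ln\sum_C\varepsilon(C)$ is an absolutely convergent sum over clusters of overlapping connected loops. Clusters with at least $L$ edges in total contribute at most $n\theta e^{-\gamma L}$ in absolute value.

Define $\gamma>0$ by $\lambda=e^{-4\gamma}\lambda_\Delta$, and let $\theta=\sum_{k\ge g}e^{-\gamma k}$. For large $g$ we have $\theta\le\gamma$, and Lemma 3 verifies the hypothesis. Hence $|\ln(Z/Z_0)|\le n\theta$. The clusters with fewer than $L$ edges can be summed in $\mathrm{poly}(n)e^{O(L)}$ operations \cite{HPR}, and $L=O(\ln(n/\delta))$ gives accuracy $\delta$. $\square$

{\bf Hardness above the curve.} It remains to prove (iii). There is $\delta>0$ such that estimating the independence number $\mathrm{ind}(J)$ of an $N$-node cubic graph $J$ within $3\delta N$ is NP-hard \cite{ChCh}. We replace each node of $J$ by a fixed gadget with two phases.

Decrease $\lambda$ and $\nu$ slightly so that $\lambda$ and $\tau$ are rational and (\ref{curve}) still fails. The value $\nu=1$ can be kept. Fix a rational $s$ with $0<s<\min(1/2,A_2,A_3)$.

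{\it Small and giant loops.} A connected loop with $v$ nodes and at most $(1+\zeta)v$ edges has at most $2\zeta v$ branching nodes. List its nodes in breadth-first order and record the loop edges at each. This shows that such loops through a given node have total weight at most
\[
\sum_{i\le2\zeta v+1}\binom viK^i\,[(\Delta-1)\lambda]^{v-i}
\]
for a constant $K$. Fix $\zeta\in(0,1/2)$ so small that this decays exponentially in $v$.

There is $\alpha>0$ such that, with probability tending to one, every set of $v\le\alpha n$ nodes of a random $\Delta$-regular graph spans at most $(1+\zeta)v$ edges \cite{HLW}. For fixed $g$, the probability of girth at least $g$ stays bounded away from zero \cite{Bol}. Let $H$ have both properties. Until the reduction, $n$ denotes its number of nodes.

Call a loop in $H$ giant if it has a component with more than $\alpha n$ nodes. A giant loop contains at least a fraction $\alpha'=2\alpha/\Delta$ of the edges. The non-giant connected loops through any node have total weight at most a number $\theta$, independent of $n$, that tends to zero as $g\to\infty$. Put $p=\alpha's/8$. Fix $g\ge g_0$ so large that (\ref{lower}) holds and
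\[
\theta<\min(c_*/2,\ \delta p^2/24).
\]
All estimates below are for sufficiently large $n$.

{\it Marked edges.} Let $m=\lfloor n^{1/3}\rfloor$. Place three groups of $m$ marks on independent uniform edges of $H$. With probability $1-o(1)$ the marks are pairwise at distance at least $g$. Let $X_i(C)$ count the marks of group $i$ on $C$. Give $C$ the weight
\begin{equation}
t^{2e(C)}\omega(C)\,s^{X_1+X_2+X_3},
\label{tilt}
\end{equation}
where $t=(1-1/n)^j$ for an integer $0\le j\le n^2$. Call $C$ active if all $X_i>pm$.

Let $W$ be the total weight, $W_0$ the weight of loops with no marks, and $W_{\rm in}$ the weight of inactive loops. The non-giant loops weigh at most $(1+\theta)^n$. Separating the components that carry marks shows that they also weigh at most $(1+\theta)^{3m}W_0$.

We claim that the marks can be placed so that, for all these $t$, the giant inactive loops weigh at most $3e^{-pm}W$. Let $L(z)$ be the logarithm of the total weight of giant loops when $s^{X_1}$ is replaced by $z^{X_1}$, with $0<z\le1$. Then $zL'(z)$ is the mean of $X_1$ under the normalized weights.

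Omit one mark of the first group, and let $q_e$ be the resulting probability that a giant loop contains $e$. The average of $q_e$ over edges is at least $\alpha'$. Putting the mark on $e$ changes this probability to $zq_e/(1-q_e+zq_e)\ge zq_e$. Therefore $\mathbb EL'(z)\ge\alpha'm$, and
\[
\mathbb E[L(s)-L(s/2)]\ge4pm .
\]
Moving one mark changes this difference by at most $2\ln(2/s)$. By the bounded differences inequality \cite{McD}, it is at least $2pm$ with probability $1-e^{-\Omega(m)}$. In that event, the giant loops with $X_1\le pm$ carry a fraction at most $2^{pm}e^{L(s/2)-L(s)}\le e^{-pm}$ of the giant weight. A union bound over the groups and the values of $t$ proves the claim. Fix such well-separated marks. Then
\begin{equation}
W_0\le W_{\rm in}\le\min(e^{\theta n},e^{3\theta m}W_0)+3e^{-pm}W .
\label{inactive}
\end{equation}

{\it Tuning.} Let $\rho=W/W_0$. At $t=1$ we have $W\ge s^{3m}e^{c_*n}$, so (\ref{inactive}) gives $\rho\ge e^{pm}/4$. At the smallest $t$, which is at most $e^{-n}$, we have $1\le W_0\le W\le2$. One step in $j$ changes $\rho$ by a factor of at most $4^\Delta$. We can therefore fix $t$ with
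\[
e^{p^2m/4}\le\rho\le4^\Delta e^{p^2m/4}.
\]
By (\ref{inactive}) and the choice of $\theta$,
\begin{equation}
W_{\rm in}\le\rho^\delta W_0,\qquad \rho^\delta\ge2 .
\label{gadget}
\end{equation}

Take two copies of $H$, and match a group of marks in one with a group in the other. Say that two loops, one in each copy, clash if they contain both marks of a matched pair. Under a uniform random matching, two active loops avoid a clash with probability at most $(1-p)^{pm}$. So for each pair of groups there is a matching under which the non-clashing active pairs weigh at most
\begin{equation}
e^{-p^2m}W^2\le W_0^2 .
\label{clash}
\end{equation}
We now fix $n$. The gadget and these matchings are finite objects that do not depend on $J$.

{\it The reduction.} Take a copy of $H$ for each node of $J$, and assign its three groups to the three edges at that node. Subdivide each marked edge by a new node. For each edge of $J$, join the new nodes of its two groups by connecting edges, using the matching in (\ref{clash}). The resulting graph has maximum degree $\Delta$ and girth at least $g$.

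At old nodes put $w_a(S)=t^{|S|}A_{|S|}$. At a new node with gadget edges $e,e'$ and connecting edge $e''$, put
\[
w_a(\{e,e'\})=s,\qquad w_a(\{e,e',e''\})=\pm s,
\]
with opposite signs at the two ends of $e''$. All other nonempty sets get zero. Then (\ref{local}) holds.

On gadget edges take $b_e$ as in the proof of (ii), with $\eta$ rational. On connecting edges take $b_e$ uniform. Condition (\ref{pos}) holds at old nodes, because $t\chi_e$ lies between the two values of $\chi_e$. At a new node the sum is $1+s\chi_e\chi_{e'}(1\pm\sigma_{e''})\ge1-2s>0$, since $\chi_e\chi_{e'}\ge-1$. We obtain a model with positive rational factors and an explicit BP solution with $Z_0=1$.

A connecting edge occurs in a nonzero term of (\ref{series}) only if both of its marked edges do. In that case the terms with and without it cancel. Hence $Z$ is the sum, over all choices of one loop per gadget with no clash, of the product of the weights (\ref{tilt}).

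Allow arbitrary loops on a maximum independent set of $J$, and only loops without marks elsewhere. This gives $Z\ge W_0^N\rho^{\mathrm{ind}(J)}$.

For an upper bound, fix the set of active gadgets and a maximal matching of the subgraph of $J$ that it induces. Keep only the clash constraints along that matching. Each matched pair contributes at most $W_0^2$, by (\ref{clash}). The unmatched active gadgets form an independent set and contribute at most $\rho W_0$ each. Each inactive gadget contributes at most $\rho^\delta W_0$. Summing over the $2^N\le\rho^{\delta N}$ sets gives
\[
\mathrm{ind}(J)\le\log_\rho(Z/W_0^N)\le\mathrm{ind}(J)+2\delta N .
\]
An approximation of $Z$ within a factor $\rho^{\delta N}$ thus determines $\mathrm{ind}(J)$ within $3\delta N$. The model has $(n+3m)N$ nodes, so this factor is exponential in its size. $\square$

{\bf Comments, conclusions and open questions.} The closest earlier result is that of Midha and Zhang \cite{MZ}, extended to observables in \cite{MSTA}. They apply \cite{KP} to the loop series under the assumption $|\varepsilon(C)|\le e^{-ce(C)}$, with $c$ above a sufficient constant of order $\ln\Delta$. This is the line $\nu=1$ of our diagram, and the last step of our proof of (i) follows theirs. Their theorem needs no girth assumption, but it does not identify the optimal rate. For large girth, our theorem gives that rate at every degree, and shows that no polynomial-time method can pass it unless $\mathrm{P}=\mathrm{NP}$. The proof of (i) uses only that loop terms multiply over components, so it also applies to their complex tensor networks of fixed bond dimension. The series had earlier been controlled for particular models, including independent sets \cite{CCGSS} and, by a polymer expansion, parity-check codes \cite{MV}.

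Several of our tools have predecessors. Watanabe and Fukumizu \cite{WF} counted generalized loops through a binary pairwise model. For $\Delta=3$ our form $A$ is itself of that type, and $A=T$ on the curve. For larger $\Delta$ the four-zero argument replaces this identity by an inequality. Bounding a free energy by modifying one node at a time, with the messages confined between two fixed points, is modeled on the Potts analysis of Dembo, Montanari, Sly and Sun \cite{DMSS}. Bencs, Borb\'enyi and Csikv\'ari \cite{BBC} approximated the random cluster model by a two-state model. Lemma 3 is in the spirit of Sapozhenko's container method \cite{Sap}. Reductions from phase coexistence follow Sly \cite{Sly} and, for a tuned first-order transition, Goldberg and Jerrum \cite{GJ}.

The theorem qualifies the picture of \cite{CC} in two ways. First, however small the branching weight $\nu$ is, it moves the limit strictly below $1/(\Delta-1)$. Second, between these two values a test based on the shortest loops can miss the failure completely. On the graphs $H$ above, the connected loops with up to $\alpha n$ nodes have total weight per node exponentially small in $g$, and yet $Z\ge e^{c_*n}Z_0$.

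We make no claim on the curve itself, and our proof gives no practical value of $g_0$. The solution supplied in (ii) is not the absolute minimum of the Bethe free energy, since the solution $x_*$ has a larger $Z_0$. It would be interesting to know how far the curve moves when the supplied solution is promised to be the absolute minimum, the candidate suggested in \cite{CC}.

\end{document}
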